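# An Exact Convergence Criterion and the Two-Level Bias of Parameterized Linear Regression under the Edge of Stability Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Descent (GD) can converge with a step-size that is too large for the curvature it meets, a phenomenon called the *Edge of Stability* (EoS). Zhang and Karbasi (2024) studied it for regression on one sample $(x,y)$ with quadratic loss and weight vector $\beta=w_+^2-w_-^2$. Their theorem covers dimension $d=2$ and normalized step-sizes $m=\eta|y|\|x\|_\infty$ up to at most about $1.12$. We prove that, in every dimension and for every $m\le 5/3$, GD from a small initialization converges if and only if an interpolator of sharpness at most $2/\eta$ exists, apart from countably many initialization scales. This range includes step-sizes with chaotic transients, and $5/3$ cannot be replaced by $1.7$. For $m<3\sqrt3/2-1$ we show that the EoS limit concentrates on the features whose magnitudes lie immediately above and below $1/(\eta|y|)$. This threshold on $m$ is sharp. Finally, we find the exact leading constants of the convergence rate and the recovery error as $m\downarrow1$.

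## 1 Introduction

The descent lemma guarantees progress of GD while the sharpness, the top eigenvalue of the Hessian, stays below $2/\eta$. Cohen et al. (2021) observed that neural networks are routinely trained beyond this threshold. The loss then oscillates but still decreases over long horizons. This raises two questions: when does such a trajectory converge, and which minimizer does it select?

Zhang and Karbasi (2024) posed both questions for a depth-2 diagonal linear network with quadratic loss and one sample. Their main theorem treats $x=(1,x_2)$ with $0<|x_2|<1/(\eta y)$ and $\eta y$ in a subinterval of $(1,(3\sqrt2-2)/2)$. It states that GD eventually converges at rate $e^{-\Theta(\eta y-1)t}$ to a point within $O(\eta y-1)$ of the sparse interpolator. Their argument sets two of the four variables to zero after an initial phase, and deduces the end of the oscillation from a classification of 2-cycles. They leave higher dimensions open, and treat larger step-sizes only under the hypothesis that the trajectory is neither divergent nor chaotic.

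We analyze the exact iteration in every dimension. The main observation is that each step, whatever the sign of the residual, shifts weight from large features to small ones in a suitable logarithmic scale. We therefore never need to classify the oscillation.

### 1.1 Our contribution and relation to previous works

- **Criterion.** For every $d$ and every $m\le5/3$, GD converges exactly when $\eta|y|x_{\min}\le1$, where $x_{\min}$ is the smallest nonzero $|x_i|$. When the inequality is strict, convergence is linear (Claim 1 and Theorem 1).
- **Bias.** We determine the support of the limit for vanishing initialization. For $m<1$ we find the exact exponent of the recovery error (Theorem 2).
- **Constants.** In the regime of Zhang and Karbasi, we replace their orders of magnitude by first-order formulas valid in every dimension (Theorem 3).
- **Optimality.** The step-size range of the criterion is within 2% of the best possible, and the threshold in the support theorem is exact (Proposition 1).

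The multiplicative recursion (2) below extends the four-variable recursion of Zhang and Karbasi. Our proofs do not rely on their results.

### 1.2 Related works

**Edge of Stability.** Two-step expansions of the oscillation were developed by Chen and Bruna (2022), Zhu et al. (2022) and Agarwala et al. (2022). Damian et al. (2022) explained how the oscillation lowers the sharpness. Our local computations follow this approach. MacDonald et al. (2025) and MacDonald and Vidal (2026) prove rates for overparameterized least squares below, at and slightly above the stability threshold of a flattest minimizer. Their theorems apply to more general losses, but start near that minimizer.

Global results are known for factorization problems, where large steps reduce the imbalance between the factors (Wang et al., 2022; Moon, 2026). Liang and Montúfar (2025) found the exact convergence region for $(u^\top v-y)^2$. This is our model with all $|x_i|$ equal, for which no interpolator is stable once $m>1$. Chen et al. (2023) described the periodic and chaotic phases of the scalar cubic map that drives our transient.

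**Implicit bias of diagonal linear networks.** Gradient flow from a small initialization approximately minimizes the $\ell_1$ norm (Woodworth et al., 2020). Even et al. (2023) express the effect of a finite step through a "gain", which accumulates second-order terms of $\log|1\pm z|$ along the trajectory. The monotone quantity in our Lemma 3 is of the same kind. Sanyal et al. (2026) add a complementary "drift". Both descriptions depend on the trajectory, and in the EoS regime they assume convergence. For one sample, Matveev et al. (2025) show that the norm minimizer uses the largest feature and the sharpness minimizer uses the smallest. Theorem 2 identifies which features GD actually selects.

## 2 Preliminary and setup

**Notations.** Powers of vectors and the product $\odot$ are coordinate-wise. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they may depend on $(x,y,\eta)$, but never on time or on the initialization scale. We write $f\asymp g$ for $cg\le f\le Cg$. On a state variable, a prime denotes its value after one step.

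### 2.1 Model and algorithm

Fix $x\in\mathbb R^d\setminus\{0\}$ and $y\ne0$. Let $\beta=w_+^2-w_-^2$ and $\mathcal L(w)=\frac14(\langle x,\beta\rangle-y)^2$. GD with step-size $\eta$ and initialization scale $\alpha>0$ is

$$
w_{t+1,\pm}=\big(\mathbf 1\mp\eta(\langle x,\beta_t\rangle-y)\,x\big)\odot w_{t,\pm},\qquad w_{0,\pm}=\alpha\mathbf 1. \tag{1}
$$

Coordinates with $x_i=0$ keep $\beta_i=0$, so we discard them. Exchanging $w_{+,i}$ and $w_{-,i}$ flips the sign of $x_i$, and $(-x,-y)$ has the same loss as $(x,y)$. In the proofs we therefore take $x_i>0$ and $y>0$.

Let $x_{\max}$ and $x_{\min}$ be the largest and smallest $|x_i|$. Let $1=\lambda_1>\dots>\lambda_K>0$ be the distinct values of $|x_i|/x_{\max}$, which we call *levels*, and let $G_j$ be the set of coordinates at level $j$. Define

$$
m=\eta|y|x_{\max},\qquad \delta=\eta x_{\max}\|x\|_1\alpha^2,\qquad r_t=\eta x_{\max}(\langle x,\beta_t\rangle-y),
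$$

$$
a_{j,t}=\eta x_{\max}\sum_{i\in G_j}x_iw_{t,+,i}^2,\qquad b_{j,t}=\eta x_{\max}\sum_{i\in G_j}x_iw_{t,-,i}^2 .
$$

With $A=\sum_ja_j$ and $B=\sum_jb_j$, iteration (1) becomes

$$
a_j'=(1-\lambda_jr)^2a_j,\qquad b_j'=(1+\lambda_jr)^2b_j,\qquad r=A-B-m. \tag{2}
$$

Initially $A_0=B_0=\delta$, and $a_{j,0}=b_{j,0}$ is a fixed positive multiple of $\delta$. For $i\in G_j$, the entry $\beta_i$ is a fixed multiple of $a_j-b_j$.

Let $\beta^*$ be the minimum $\ell_1$-norm interpolator whose entries on $G_1$ have equal magnitude. For $x=(1,x_2)$ with $|x_2|<1$, it is the sparse vector $(y,0)$.

We call $\alpha$ *exceptional* if $r_t=0$ for some $t$, in which case GD stops at an interpolator. Each $r_t$ is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. Hence only countably many $\alpha$ are exceptional.

## 3 EoS under quadratic loss: a necessary condition

Put $S=\sum_j\lambda_j(a_j+b_j)$ and $T=\sum_j\lambda_j^2(a_j-b_j)$. Expanding (2) gives

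$$
r'=(1-2S+rT)\,r,\qquad |T|\le S. \tag{3}
$$

At an interpolator the Hessian of $\mathcal L$ has rank one, with eigenvalue $2\sum_ix_i^2(w_{+,i}^2+w_{-,i}^2)=2S/\eta$. The stability threshold is therefore $S=1$.

**Claim 1.** *An interpolator with sharpness at most $2/\eta$ exists if and only if $\eta|y|x_{\min}\le1$. If $\eta|y|x_{\min}>1$ and $\alpha$ is not exceptional, the loss does not tend to zero.*

*Proof.* We have $S\ge\lambda_KA\ge\lambda_K(m+r)$, with equality when $a_K$ is the only nonzero variable. Since $m\lambda_K=\eta|y|x_{\min}$, the first statement follows. If $m\lambda_K>1$ and $0\ne r_t\to0$, then (3) gives $|r_{t+1}/r_t|\ge(2-|r_t|)S_t-1>1$ for large $t$, a contradiction. ∎

The converse is the difficult direction. GD first moves towards $\beta^*$, which is unstable when $m>1$, and it could remain forever on a periodic or chaotic attractor there.

## 4 Theoretical analysis: convergence and bias in any dimension

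**Assumption 1.**

1. $m\le5/3$.
2. $\eta|y|x_{\min}\le1$.
3. $\alpha^2\le|y|/(5000\|x\|_1)$, or equivalently $\delta\le m/5000$.

**Theorem 1 (Convergence).** *Under Assumption 1, $\beta_t$ converges to an interpolator $\beta_\infty$. If moreover $\eta|y|x_{\min}<1$ and $\alpha$ is not exceptional, then $S_t\to S_\infty\in(0,1)$ and*

$$
\lim_{t\to\infty}\frac{r_{t+1}}{r_t}=1-2S_\infty\in(-1,1),\qquad \sum_{t\ge0}r_t^2\le C\log(1/\delta).
$$

*In particular, convergence is linear and the limiting sharpness is strictly below $2/\eta$.*

For the bias, define

$$
m_*=\frac{3\sqrt3}{2}-1\approx1.598,\qquad \zeta_j=1-\frac{\log(1+m\lambda_j)}{\log(1+m)} .
$$

**Theorem 2 (Bias).** *Fix $(x,y,\eta)$ with $K\ge2$ and $m<m_*$. The following hold for all sufficiently small non-exceptional $\alpha$.*

*(a) If $m<1$, then $\|\beta_\infty-\beta^*\|\asymp\alpha^{2\zeta_2}$.*

*(b) If $m\lambda_k>1>m\lambda_{k+1}$, then*

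$$
|\beta_{\infty,i}|\ge c\quad\text{for } i\in G_k\cup G_{k+1},\qquad |\beta_{\infty,i}|\le C\alpha^{c}\quad\text{for all other } i.
$$

**Theorem 3 (Exact constants).** *Fix $(x,y)$ with $K\ge2$, and write $\lambda=\lambda_2$ and $m=1+\epsilon$. For every sufficiently small $\epsilon>0$ there is $\alpha_0>0$ such that, for all non-exceptional $\alpha<\alpha_0$,*

$$
S_\infty=1-\frac{\lambda(1-\lambda)}4\,\epsilon+O(\epsilon^{3/2}),\qquad
\frac1y\sum_{i\in G_2}x_i\beta_{\infty,i}=\Big(\frac1{1-\lambda}+\frac\lambda4\Big)\epsilon+O(\epsilon^{3/2}).
$$

*The implied constants depend only on $x$.*

We make three remarks.

First, Claim 1 and Theorem 1 together give an exact criterion for $m\le5/3$. If $x_{\min}\ge\frac35x_{\max}$, they settle every step-size, because $m>5/3$ then falls under Claim 1.

Second, when the $|x_i|$ are distinct, Theorem 2(b) says that the limit is asymptotically 2-sparse. Its support moves down the ordered list of features as $\eta$ grows. For $k\ge2$ it does not meet the support of $\beta^*$.

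Third, consider the setting of Zhang and Karbasi, $x=(1,x_2)$ with $\lambda=|x_2|<1$. By Theorem 3, the residual eventually contracts by the factor $1-\frac12\lambda(1-\lambda)\epsilon+O(\epsilon^{3/2})$ per step, and

$$
\frac{\|\beta_\infty-\beta^*\|_2}{|y|}=\sqrt{1+\lambda^2}\,\Big(\frac1{\lambda(1-\lambda)}+\frac14\Big)\epsilon+O(\epsilon^{3/2}).
$$

The term $1/(\lambda(1-\lambda))$ is the displacement needed to reach the stability threshold, and $1/4$ is the overshoot. The constant in their error bound must therefore depend on the data.

The next result shows how little the step-size ranges can be enlarged.

**Proposition 1.**

*(a) Let $x=(1,\frac12)$, $y=1$ and $\eta=1.7$, so that $\eta|y|x_{\min}=0.85$. For an open set of $\alpha$ accumulating at $0$, the sequence $\beta_t$ converges to a cycle of period three.*

*(b) For every $m\in(m_*,5/3]$ there are data with $d=K=3$ and $m\lambda_2>1>m\lambda_3$ such that $|\beta_{\infty,2}|\le C\alpha^2$ on an open set of $\alpha$ accumulating at $0$.*

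By (a), the best constant in Assumption 1(1) lies in $[5/3,\,1.7]$. The trajectories in (a) are bounded and asymptotically periodic, so Proposition 1 of Zhang and Karbasi (2024) needs an additional restriction on the step-size. By (b), the constant $m_*$ in Theorem 2 cannot be increased.

## 5 Proof overview

### 5.1 A one-level model

If $a_j$ is the only nonzero variable, then $z=\lambda_ja_j$ evolves under

$$
f_\mu(z)=z(1+\mu-z)^2,\qquad \mu=m\lambda_j .
$$

On $[0,1+\mu]$ this map vanishes at both ends and attains its maximum $\frac4{27}(1+\mu)^3$ at $(1+\mu)/3$. The maximum reaches $1+\mu$ exactly when $\mu=m_*$. For $\mu\ge m_*$ both monotone branches cover the interval, so the map has a horseshoe. For $\mu\le1$ its behavior is simple.

**Lemma 1.** *Let $0<\mu\le1$ and let $I\subset(0,1+\mu)$ be compact.*

*(i) The iterates $f_\mu^n$ converge to $\mu$ uniformly on $I$.*

*(ii) If $z_t\in I$ and $z_{t+1}-f_\mu(z_t)\to0$, then $z_t\to\mu$.*

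### 5.2 Proof overview of the main theorems

We measure progress by the accumulated squared residual

$$
E_t=\sum_{s<t}r_s^2 .
$$

Gradient flow conserves $\lambda_j^{-1}\log a_j-\lambda_K^{-1}\log a_K$. We show that each GD step lowers this quantity by at least $cr^2$ for $j<K$, even when a weight changes sign. A second potential shows that $B_t\le\delta e^{-cE_t}$. If $E_t$ diverges, only the lowest level survives and Lemma 1 gives convergence. If $E_t$ stays bounded, the products in (2) converge.

For $m<m_*$ the factors $1-\lambda r_s$ stay positive. The logarithm of their product is then concave in $\lambda$, with curvature of order $E_t\ge c\log(1/\delta)$. Only two adjacent levels can carry weight at the same time, which leads to Theorem 2. For Theorem 3 we show that the two-step dynamics contracts onto an explicit parabola, and compute where this parabola meets $r=0$.

## 6 Conclusion

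For one-sample diagonal linear networks with small initialization, the existence of a stable interpolator decides convergence up to $m=5/3$, in every dimension. Below $m_*$, the step-size also determines which two feature magnitudes the EoS limit uses. We have not located the exact breakdown point of the criterion within $[5/3,1.7]$, and our argument does not treat several samples.

## References

- A. Agarwala, F. Pedregosa, J. Pennington (2022). Second-order regression models exhibit progressive sharpening to the edge of stability. arXiv:2210.04860.
- L. Chen, J. Bruna (2022). Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172.
- X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla (2023). From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
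- W. A. Coppel (1955). The solution of equations by iteration. Proc. Cambridge Philos. Soc. 51.
- A. Damian, E. Nichani, J. D. Lee (2022). Self-stabilization: the implicit bias of gradient descent at the edge of stability. arXiv:2209.15594.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion (2023). (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982.
- S. Liang, G. Montúfar (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
- L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal (2025). Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506.
- L. E. MacDonald, R. Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- M. Matveev, V. Fojtik, H.-H. Chou, G. Kutyniok, J. Maly (2025). Conflicting biases at the edge of stability: norm versus sharpness regularization. arXiv:2505.21423.
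- J. Moon (2026). State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993.
- A. Sanyal, T. Jacobs, R. Burkholz (2026). Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120.
- Y. Wang, M. Chen, T. Zhao, M. Tao (2022). Large learning rate tames homogeneity: convergence and balancing effect. ICLR.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
- P. Zhang, A. Karbasi (2024). Criteria and bias of parameterized linear regression under edge of stability regime. arXiv:2412.08025.
- X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge (2022). Understanding edge-of-stability training dynamics with a minimalist example. arXiv:2210.03294.

# Appendix: Proofs

## A Proof of the main theorems

Section A.1 proves two estimates that hold along the whole trajectory. Section A.2 describes its first and last phases. Sections A.3–A.6 prove the results of Section 4.

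### A.1 Confinement and transfer between levels

Set $\bar m=1.0002\,m$. Assumption 1 gives $m+\delta\le\bar m\le1.667$. We use the convention $\log0=-\infty$.

**Lemma 2.** *Under Assumption 1, $A_t\le1.6864\,m$ and $B_t\le\delta e^{-cE_t}$ for all $t$. In particular,*

$$
-\bar m\le r_t\le0.6864\,m\le1.144. \tag{4}
$$

*Proof.* We use induction. Suppose $A_s\le1.6864m$ and $B_s\le\delta$ for $s\le t$, so that (4) holds at these times.

*The bound on $A$.* If $r_t\ge0$, then $A_{t+1}\le A_t$. If $r_t<0$, then $A_t<m+\delta$ and

$$
A_{t+1}\le A_t(1+m+\delta-A_t)^2\le f_{\bar m}(A_t). \tag{5}
$$

The maximum of $f_{\bar m}$ on $[0,\bar m]$ is $\bar m$ if $\bar m\le\frac12$, and $\frac4{27}(1+\bar m)^3$ otherwise. The inequality $\frac4{27}(1+\bar m)^3\le1.6864m$ holds at $\bar m=\frac12$. It also holds at $m=\frac53$, where the two sides are $2.8103\ldots$ and $2.8106\ldots$. By convexity it holds in between.

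*The bound on $B$.* Fix $j$, write $\lambda=\lambda_j$, and put $\psi(r)=\lambda^{-1}\log|1+\lambda r|$. Let $\kappa=m/10$ if $\lambda\bar m\le\frac54$, and $\kappa=3m/10$ otherwise. Define

$$
V(a)=\min\Big\{\tau\ge0:\ \sum_ia_ie^{-2\lambda_i\tau}\le\kappa\Big\}.
$$

Then $V=0$ at time $0$, and $e^{2V(a)}\ge A/\kappa$ because $\lambda_i\le1$. Since $\log\frac14<-\frac54$, there is an absolute constant $c_1>0$ with

$$
\log|1+z|\le z-c_1z^2\qquad\text{for }-\tfrac54\le z\le2. \tag{6}
$$

Applying (6) with $z=-\lambda_ir$ gives $a_i'\le a_ie^{-2\lambda_ir}$, and hence

$$
V(a')\le\max\{V(a)-r,\,0\}. \tag{7}
$$

We claim that at every time $s\le t$,

$$
\psi(r)+V(a')-V(a)\le-cr^2. \tag{8}
$$

Because $r$ is bounded, an upper bound by a negative constant also suffices.

*Case 1: $\lambda r\ge-\frac54$ and $r\le V(a)$.* Here (8) follows from (6) with $z=\lambda r$, together with (7).

*Case 2: $r>V(a)$.* Then $V(a')=0$ and $A\ge m+r>m$. The choice $\kappa=m/10$ would give $V(a)>\frac12\log10>1.144\ge r$, which is impossible. So $\kappa=3m/10$ and $\lambda>5/(4\bar m)>\frac23$. For $0<r\le1.144$,

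$$
e^{2\psi(r)}\le(1+\tfrac23r)^3\le3.2+2r,\qquad e^{2V(a)}\ge\frac{m+r}{\kappa}\ge\frac{10}3+2r .
$$

Thus $\psi(r)-V(a)\le-c$.

*Case 3: $\lambda r<-\frac54$.* Again $\kappa=3m/10$. Write $r=-(1+v)$ with $\frac14<v\le0.667$. Then $|1+\lambda r|\le v\le v^\lambda$, so $\psi(r)\le\log v$. Also $A\le\bar m-1-v$, which with $m\le\frac53$ gives $A/\kappa\le2(0.667-v)$.

For $\ell\in[0,1]$, Bernoulli's inequality and the AM–GM inequality give

$$
(1-\ell r)v^\ell\le\big(1+\ell(1+v)\big)\big(1-\ell(1-v)\big)\le\frac1{1-v^2}.
$$

Therefore

$$
\sum_ia_i'v^{2\lambda_i}\le\frac{A}{(1-v^2)^2}\le\frac{2(0.667-v)}{1-2v^2}\,\kappa\le0.96\,\kappa .
$$

The last step is the convex inequality $1.92v^2-2v+0.374\le0$, which holds at both $v=\frac14$ and $v=0.667$. Since $0.96e^{0.04}<1$ and $-\log v>0.02$, we obtain $V(a')\le-\log v-0.02$. Hence $\psi(r)+V(a')\le-0.02$.

This proves (8). Summing it gives $\sum_{s\le t}\psi(r_s)\le-cE_{t+1}$, and so $b_{j,t+1}\le b_{j,0}e^{-cE_{t+1}}$. The constant does not depend on $t$, which closes the induction. ∎

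**Lemma 3.** *Under Assumption 1, $a_{K,t+1}\ge0.3136^2\,a_{K,t}>0$. For $j<K$ and $s\le t$,*

$$
a_{j,t}\le a_{j,s}\Big(\frac{a_{K,t}}{a_{K,s}}\Big)^{\lambda_j/\lambda_K}e^{-c(E_t-E_s)}. \tag{9}
$$

*Proof.* By (4) and $m\lambda_K\le1$ we have $\lambda_Kr_t\le0.6864$, which gives the first statement.

Let $\phi(\lambda,r)=\lambda^{-1}\log|1-\lambda r|$. It suffices to show that $\phi(\lambda_K,r)-\phi(\lambda_j,r)\ge cr^2$ on the range (4). If $\lambda_jr<1$, then

$$
\phi(\lambda_K,r)-\phi(\lambda_j,r)=(\lambda_j-\lambda_K)\int_0^r\frac{u\,du}{(1-\lambda_ju)(1-\lambda_Ku)}\ge\frac{\lambda_j-\lambda_K}{16}\,r^2 .
$$

The same identity shows that $\phi$ is nonincreasing in $\lambda$ while $\lambda r<1$.

If $\lambda_jr\ge1$, then $|1-\lambda_jr|\le0.144$, so $\phi(\lambda_j,r)\le\log0.144$. On the other hand,

$$
\phi(\lambda_K,r)\ge\phi(1/m,r)=m\log(1-r/m)\ge\tfrac53\log0.3136 .
$$

The difference is at least a positive constant, because $0.3136^5>0.003>0.144^3$. ∎

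### A.2 Initial phase and final phase

**Lemma 4.** *Let $0<\theta<m<2$, and let $t_1$ be the first time with $A_t\ge\theta$. For sufficiently small $\delta$,*

$$
t_1\asymp\log(1/\delta),\qquad a_{j,t_1}\asymp\delta^{\zeta_j},\qquad B_{t_1}\le\delta .
$$

*Moreover, there is a sequence $\delta_n\to0$ along which the state at time $t_1$ tends to the point with $a_1=\theta$ and all other variables zero.*

*Proof.* By induction, for $t<t_1$ we have $-2\le r_t\le\theta-m<0$ and $B_{t+1}\le B_t\le\delta$. In this phase $A$ grows by a factor between $(1+\lambda_K(m-\theta))^2$ and $9$ per step. Hence $t_1\asymp\log(1/\delta)$, $A_{t_1}\asymp1$, and

$$
\sum_{t<t_1}|r_t+m|\le\sum_{t<t_1}(A_t+B_t)\le C .
$$

The function $r\mapsto\log(1-\lambda_jr)$ is 1-Lipschitz for $r\le0$, so $a_{j,t_1}\asymp\delta(1+m\lambda_j)^{2t_1}$. Since $A_{t_1}\asymp1$, we get $\delta(1+m)^{2t_1}\asymp1$, and therefore $a_{j,t_1}\asymp\delta^{\zeta_j}$.

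The quantity $\max_{t\le n}A_t$ is continuous in $\delta$, vanishes at $\delta=0$, and is at least $\delta$. Let $\delta_n$ be the least $\delta$ at which it equals $\theta$. Since $t_1$ is finite for every small $\delta$, we have $\delta_n\to0$. At $\delta_n$ we have $A_{t_1}=\theta$. As $\zeta_j>0$ for $j\ge2$, the last statement follows. ∎

**Lemma 5.** *Let $m\lambda_j<1$ and $\kappa_0>0$. There are $\xi,C>0$ with the following property. If at some time $t$ we have $a_{j,t}\in[\kappa_0,\,1.6864m]$ and all other variables are at most $\xi$, then $\sum_{s\ge t}|r_s|\le C$.*

*Proof.* Let $P$ be the state with $a_j=m$ and all other variables zero. At $P$ the factor in (3) equals $1-2m\lambda_j\in(-1,1)$. So on some ball around $P$ we have $|r'|\le q|r|$ with $q<1$, and each step moves the state by $O(|r|)$. Orbits starting in a sufficiently small open ball $\mathcal U$ around $P$ therefore stay in the first ball and satisfy $\sum|r_s|\le C$.

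The interval $[\lambda_j\kappa_0,\,1.6864m\lambda_j]$ is contained in $(0,1+m\lambda_j)$. By Lemma 1(i), a fixed number of steps sends into $\mathcal U$ all states with $a_j\in[\kappa_0,1.6864m]$ and the other variables zero. By compactness and continuity, this remains true when the other variables are at most a small $\xi$. ∎

### A.3 Proof of Theorem 1

**Step 1: convergence when $E_\infty=\infty$.** Lemmas 2 and 3 give $B_t\to0$ and $a_{j,t}\to0$ for $j<K$. Put $z_t=\lambda_Ka_{K,t}$ and $\mu=m\lambda_K\le1$. Then $z_{t+1}-f_\mu(z_t)\to0$ and $z_t\le1.6864\mu<1+\mu$.

For large $t$, the variable $a_K$ increases whenever it is below $m/2$. It also never shrinks by more than the factor $0.3136^2$. So $z_t$ is bounded away from zero, and Lemma 1(ii) gives $a_{K,t}\to m$. Thus $\beta_t$ converges to an interpolator and $S_t\to\mu$.

If $\mu<1$, then (3) forces geometric decay of $r_t$, contradicting $E_\infty=\infty$. This case can therefore occur only when $m\lambda_K=1$.

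**Step 2: convergence when $E_\infty<\infty$.** Now $r_t\to0$. Choose $t_0$ with $|r_t|\le\frac12$ for $t\ge t_0$, and put $\sigma_t=\sum_{t_0\le s<t}r_s$. Since $\log(1+z)=z+O(z^2)$, we can write

$$
a_{j,t}=\tilde a_{j,t}e^{-2\lambda_j\sigma_t},\qquad b_{j,t}=\tilde b_{j,t}e^{2\lambda_j\sigma_t},
$$

where $\tilde a_{j,t}$ and $\tilde b_{j,t}$ converge, and $\tilde a_{K,t}$ has a positive limit. The decreasing functions

$$
F_t(\sigma)=\sum_j\big(\tilde a_{j,t}e^{-2\lambda_j\sigma}-\tilde b_{j,t}e^{2\lambda_j\sigma}\big)
$$

converge pointwise to a continuous, strictly decreasing $F$ with $F(-\infty)=\infty$ and $F(\infty)\le0$. Since $F_t(\sigma_t)=m+r_t\to m$, we get $\sigma_t\to F^{-1}(m)$. So the state converges to an interpolator, and $a_{K,\infty}>0$.

**Step 3: strict stability.** Suppose $m\lambda_K<1$ and $r_t\ne0$ for all $t$. By Step 1 we are in the case of Step 2. By (3), $r_{t+1}/r_t\to1-2S_\infty$, so $0<S_\infty\le1$. Assume for contradiction that $S_\infty=1$.

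Index the variables by $\nu\in\{\pm\lambda_j\}$, with $p_{\lambda_j}=a_j/\lambda_j$ and $p_{-\lambda_j}=b_j/\lambda_j$. Let $M_k=\sum_\nu\nu^kp_\nu$, so that $M_1=m+r$, $M_2=S$ and $M_3=T$. By Cauchy–Schwarz and $S_\infty=1$,

$$
\Gamma:=M_{4,\infty}-T_\infty^2\ge0 .
$$

Equality would force $p_\infty$ to be supported on a single $\nu$. That point would be $\lambda_K$, giving $S_\infty=m\lambda_K<1$. Hence $\Gamma>0$.

Let $R_t=\sum_{s\ge t}r_s^2$ and $h_t=\sum_{s\ge t}r_s$, which converges by Step 2. Since $|r_{t+1}/r_t|\to1$, we have $r_t^2=o(R_t)$ and $R_{t+1}/R_t\to1$. For large $t$, (2) gives

$$
p_{\nu,t}=p_{\nu,\infty}\exp\big(2\nu h_t+\nu^2R_t+o(R_t)\big),
$$

and therefore

$$
M_{k,t}=M_{k,\infty}+2h_tM_{k+1,\infty}+R_tM_{k+2,\infty}+O(h_t^2)+o(R_t).
$$

The case $k=1$ shows that $h_t=O(|r_t|+R_t)$. Hence $h_t^2=o(R_t)$ and $r_t=2h_t+T_\infty R_t+o(R_t)$. The cases $k=2,3$ then give

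$$
S_t=1+T_\infty r_t+\Gamma R_t+o(R_t),\qquad r_tT_t=T_\infty r_t+o(R_t).
$$

Substituting into (3),

$$
-r_{t+1}/r_t=1+T_\infty r_t+2\Gamma R_t+o(R_t).
$$

In particular $r_t+r_{t+1}=o(R_t)$. Multiplying two consecutive ratios gives

$$
r_{t+2}/r_t=1+4\Gamma R_t+o(R_t)>1
$$

for all large $t$. This contradicts $r_t\to0$, so $S_\infty<1$. Thus $r_t$ decays geometrically. So does $\|w_t-w_\infty\|$, because $\|w_{t+1}-w_t\|=O(|r_t|)$.

**Step 4: the cumulative bound.** We first show that $a_{K,t}\ge c\delta$ for all $t$. The variable $a_K$ decreases only when $r_t>0$. At such a time $A_t>A_0$, so $a_{j,t}>a_{j,0}$ for some $j$. Either $j=K$ or (9) applies, and in both cases $a_{K,t}\ge a_{K,0}$. Hence $a_{K,t+1}\ge0.3136^2a_{K,0}$.

Take $\xi\le m/(4K)$ from Lemma 5 with $j=K$ and $\kappa_0=m/4$. By Lemmas 2 and 3 there is $C_1$ such that all variables other than $a_K$ are at most $\xi$ whenever $E_t\ge C_1\log(1/\delta)$. If $E_t$ never reaches this value, we are done.

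Otherwise, from the first such time on, $a_K<m/4$ implies $r\le-m/2$, so $a_K$ grows geometrically. It reaches $m/4$ within $O(\log(1/\delta))$ further steps, and then Lemma 5 applies. Each step adds at most $3$ to $E_t$, so $E_\infty\le C\log(1/\delta)$. ∎

### A.4 Proof of Theorem 2

Assumption 1 holds for small $\alpha$. The induction using (5) also gives

$$
A_t\le\tfrac4{27}(1+m+\delta)^3. \tag{10}
$$

The condition $m<m_*$ means $\frac4{27}(1+m)^3<1+m$. Hence $r_t\le1-c$ for all $t$ when $\delta$ is small. Each step therefore changes every $a_j$ by a factor in $[c,C]$. The same holds over any time interval on which $\sum|r_s|\le C$.

Let $t_1$ be the time from Lemma 4 with $\theta=m/2$.

**Part (a).** Lemma 5 applies at time $t_1$ with $j=1$. Hence $a_{j,\infty}\asymp a_{j,t_1}\asymp\delta^{\zeta_j}$. We also have $B_\infty\le\delta$ and $0<\zeta_2<\dots<\zeta_K<1$. The interpolation constraint determines $a_{1,\infty}-b_{1,\infty}$ from the other levels. Thus $\|\beta_\infty-\beta^*\|\asymp\delta^{\zeta_2}\asymp\alpha^{2\zeta_2}$.

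**Part (b).** Write $a_{j,t}=a_{j,0}e^{g_t(\lambda_j)}$, where $g_t(\lambda)=2\sum_{s<t}\log(1-\lambda r_s)$. On $[0,1]$,

$$
\frac{d^2g_t}{d\lambda^2}=-2\sum_{s<t}\frac{r_s^2}{(1-\lambda r_s)^2}\le-\frac{E_t}4 .
$$

Let $i<j<l$ and write $\lambda_j=\omega\lambda_i+(1-\omega)\lambda_l$. Strong concavity, together with the fact that all initial values are of order $\delta$, gives

$$
a_{i,t}^\omega\, a_{l,t}^{1-\omega}\le Ca_{j,t}e^{-cE_t}.
$$

All variables are bounded, and $E_{t_1}\ge t_1m^2/4\ge c\log(1/\delta)$. Therefore

$$
a_{i,t}\,a_{l,t}\le C\delta^c\qquad\text{for } l\ge i+2,\ t\ge t_1. \tag{11}
$$

Put $H=\sum_{j\le k}a_j$ and $Z=\sum_{j\ge k+2}a_j$. By (11), $H_tZ_t\le C\delta^c$ for $t\ge t_1$. We claim that $H_t\ge c$ for all $t\ge t_1$.

The sum $A$ can decrease only when it exceeds $m$, and then by a bounded factor. So $A_t\ge c_0$ for $t\ge t_1$, with some constant $c_0\le m/2$. Take $\xi\le c_0/4$ from Lemma 5 with $j=k+1$ and $\kappa_0=c_0/2$. By Lemma 4, $H_{t_1}>\xi$ for small $\delta$.

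If $H$ never falls below $\xi$, the claim holds. Otherwise let $t_2>t_1$ be the first time it does. Then $H_{t_2}\ge c\xi$, so $Z_{t_2}\le\xi$ and $B_{t_2}\le\xi$ for small $\delta$. It follows that $a_{k+1,t_2}\ge c_0/2$. Lemma 5 gives $\sum_{s\ge t_2}|r_s|\le C$, and hence $H_t\ge cH_{t_2}$ for $t\ge t_2$. This proves the claim. Consequently,

$$
Z_t+B_t\le C\delta^c\qquad\text{for } t\ge t_1. \tag{12}
$$

By Theorem 1, $\lambda_kH_\infty\le S_\infty<1$. Since $A_\infty\ge m$,

$$
a_{k+1,\infty}\ge m-1/\lambda_k-Z_\infty\ge c .
$$

Now (11) gives $a_{j,\infty}\le C\delta^c$ for $j<k$. Finally, $H_\infty\ge c$ gives $a_{k,\infty}\ge c$. Together with (12), these bounds prove (b). ∎

### A.5 Proof of Theorem 3

In this section the constants in $O(\cdot)$ depend only on $x$. We first fix a small $\epsilon$ and then let $\delta$ be small. Theorem 2(b) applies with $k=1$, so by (12) we may assume $Z_t+B_t\le\epsilon^2$ for $t\ge t_1$. Define

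$$
\gamma=\lambda(1-\lambda),\qquad u=(1-\lambda)a_2,\qquad v=u/a_1^{\lambda},\qquad \rho=r^2 .
$$

**Step 1: reaching a small oscillation.** By Lemma 4 and (10), $a_{1,t_1}\in[0.4,1.5]$, and all other variables at time $t_1$ tend to zero with $\delta$.

Under the scalar map $f_{1+\epsilon}$, the residual obeys $-r'/r=1+2\epsilon+(1-\epsilon)r-r^2$. For small $r$ with $r^2\ge2\epsilon$, two steps give

$$
r''/r=1+4\epsilon-4r^2+O(|r|^3).
$$

So there is an absolute $\bar r>0$ such that $|r''|\le(1-r^2)|r|$ whenever $2\epsilon\le r^2\le\bar r^2$.

By Lemma 1(i) with $\mu=1$ and continuity in $\epsilon$, a fixed number of steps sends $[0.4,1.5]$ into $\{|r|\le\bar r\}$. Every scalar orbit from this interval therefore reaches $r^2\le2\epsilon$ within a number of steps that is bounded in terms of $\epsilon$. By continuity over this bounded horizon, the true orbit has a time $t_3\ge t_1$ at which $\rho\le3\epsilon$, and at which $v\to0$ as $\delta\to0$.

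**Step 2: the two-step map.** Suppose $\rho,v\le7\epsilon$. Then $u=O(\epsilon)$, $a_1=1+O(\sqrt\epsilon)$ and $u=v+O(\epsilon^{3/2})$. Moreover,

$$
S=1+\epsilon+r-u+O(\epsilon^2),\qquad T=1+r+O(\epsilon). \tag{13}
$$

By (2) and (3),

$$
-\frac{r'}{r}=1+r+2(\epsilon-v)-r^2+O(\epsilon^{3/2}),\qquad
\frac{v'}{v}=\frac{(1-\lambda r)^2}{(1-r)^{2\lambda}}=1+\gamma r^2+O(|r|^3).
$$

If $\rho,v\le6\epsilon$, we can apply these formulas twice. Using $r'=-r-r^2+O(\epsilon^{3/2})$, we get

$$
\rho''=\rho\big(1+8(\epsilon-v-\rho)+O(\epsilon^{3/2})\big),\qquad
v''=v\big(1+2\gamma\rho+O(\sqrt\epsilon\,\rho)\big). \tag{14}
$$

Define

$$
W=\rho-\epsilon+\frac{4v}{4+\gamma}.
$$

Substituting (14) gives

$$
W''=(1-8\rho)W+O(\epsilon^{3/2}\rho). \tag{15}
$$

**Step 3: the limit.** Let the index $n$ refer to time $t_3+2n$. As long as $\rho,v\le6\epsilon$, induction on (15) gives

$$
|W_n|\le|W_0|\prod_{i<n}(1-8\rho_i)+O(\epsilon^{3/2}), \tag{16}
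$$

uniformly in $n$. Since $|W_0|\le3\epsilon$, we have $|W_n|\le4\epsilon$. Because $\gamma\le\frac14$, this implies $\rho_n,v_n\le6\epsilon$. So (16) holds for all $n$.

By Theorem 1, $S_\infty<1$, and (13) then gives $v_\infty\ge\epsilon/2$. By (14), $\log(v_\infty/v_0)=O(\sum_n\rho_n)$. Since $v_0\to0$ as $\delta\to0$, it follows that $\sum_n\rho_n\to\infty$. For small $\delta$, (16) therefore yields $W_\infty=O(\epsilon^{3/2})$. As $\rho_\infty=0$,

$$
u_\infty=v_\infty+O(\epsilon^{3/2})=(1+\gamma/4)\,\epsilon+O(\epsilon^{3/2}).
$$

The formula for $S_\infty$ follows from (13). The second formula follows because its left side equals $(a_{2,\infty}-b_{2,\infty})/m$ and $a_2=u/(1-\lambda)$. ∎

### A.6 Proof of Proposition 1

**Part (a).** Let $f(z)=z(2.7-z)^2$, whose derivative is $(2.7-z)(2.7-3z)$. It is increasing on each interval below, and evaluation at the endpoints gives the following bounds.

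| Interval | Image is contained in | Derivative is at most |
|---|---|---|
| $I_0=[0.89,\ 0.90]$ | $I_1$ | $0.055$ |
| $I_1=[2.9157,\ 2.916]$ | $I_2$ | $1.31$ |
| $I_2=[0.1356,\ 0.1361]$ | $[0.891,\ 0.895]\subset I_0$ | $5.9$ |

So $f^3$ is a contraction of $I_0$ with constant below $0.43$. Its fixed point $z^*$ gives a 3-cycle of (2) with $a_2=b_1=b_2=0$. The three residuals lie in $[-0.81,-0.80]$, $[1.2157,1.216]$ and $[-1.5644,-1.5639]$.

Let $\Pi(\nu)$ be the product of $|1-\nu r|$ over these residuals. Then

$$
\begin{aligned}
\Pi(\tfrac12)&\le1.405\cdot0.3922\cdot1.7822<0.99,\\
\Pi(-1)&\le0.2\cdot2.216\cdot0.5644<0.26,\\
\Pi(-\tfrac12)&\le0.6\cdot1.608\cdot0.2181<0.22 .
\end{aligned}
$$

In the variables $(a_1,a_2,b_1,b_2)$, the Jacobian of the three-step map at $(z^*,0,0,0)$ is triangular. Its diagonal entries are the derivative of $f^3$ at $z^*$ and the squares of these three products. The cycle is therefore attracting, and its basin is open.

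Apply Lemma 4 with $\theta=z^*$. For all large $n$, the orbit started at $\delta_n$ enters this basin. By continuity, so does every orbit started in an open interval around $\delta_n$.

**Part (b).** Put $r_{\max}=\frac4{27}(1+m)^3-m$. For $m\in(m_*,5/3]$ we have $1<r_{\max}<m$. Choose $\lambda\in(1/r_{\max},1)$, and take $x=(1,\lambda,\frac12)$, $y=1$ and $\eta=m$. Then $m\lambda>1>m/2$.

Apply Lemma 4 with $\theta=(1+m)/3$, and let $s_n=t_1(\delta_n)+1$. At $\delta=\delta_n$ we have $r_{s_n}\to r_{\max}>1/\lambda$. At $\delta=0$ we have $r_{s_n}=-m$. So for large $n$ there is $\hat\delta_n\in(0,\delta_n)$ with $r_{s_n}=1/\lambda$, which gives $a_{2,s_n+1}=0$.

By Lemmas 2 and 3,

$$
a_{2,\infty}\le a_{2,s_n+1}\,\big(3/a_{3,s_n+1}\big)^{2\lambda}.
$$

The right side is continuous in $\delta$ and vanishes at $\hat\delta_n$. Hence $a_{2,\infty}\le\delta$ on an open interval around $\hat\delta_n$. Since also $b_{2,\infty}\le\delta$, we obtain $|\beta_{\infty,2}|\le C\alpha^2$ there. ∎

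## B Proof of the result in Section 5

*Proof of Lemma 1.* The argument is a version of the classical one for interval maps without 2-cycles (Coppel, 1955).

Write $f=f_\mu$ and $J=(0,1+\mu)$. On $J$ we have $0<f\le\frac{16}{27}(1+\mu)$. Also $f(z)>z$ for $z<\mu$, and $f(z)<z$ for $z>\mu$.

Suppose $f^2(z)=z$ with $z\in J$, and put $k=1+\mu-z>0$. Then $1+\mu-f(z)=1/k$, so $k^2(1+\mu-k)=1+\mu-1/k$. This factors as

$$
(k^2-1)(1+\mu-k-1/k)=0 .
$$

Since $\mu\le1$, it forces $k=1$, that is, $z=\mu$. As $f^2(z)>z$ near zero, we conclude that $f^2(z)>z$ on $(0,\mu)$.

Next let $\Omega\subset J$ be nonempty and compact, with $\Omega\subset f(\Omega)$. We show that $\Omega=\{\mu\}$. Write $\max\Omega=f(u)$ and $\min\Omega=f(v)$ with $u,v\in\Omega$. Since $f(u)\ge u$ and $f(v)\le v$,

$$
f(v)\le u\le\mu\le v\le f(u).
$$

If $u=\mu$ or $v=\mu$, all these numbers equal $\mu$. Otherwise the intermediate value theorem gives $z\in[u,\mu)$ with $f(z)=v$. Then $f^2(z)=f(v)\le z$, a contradiction.

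For (ii), apply this to the set of limit points of $(z_t)$.

For (i), choose $M<1+\mu$ larger than $\max I$ and $\max_Jf$. Choose $\ell>0$ smaller than $\min I$ and $\min_{[\mu,M]}f$. The interval $\hat I=[\ell,M]$ contains $I$ and is forward invariant. The compact sets $f^n(\hat I)$ decrease to a set $\Omega$ with $f(\Omega)=\Omega$. Hence they shrink to $\{\mu\}$, which proves uniform convergence. ∎
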